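# Universality of stable set polytopes one edge beyond the bad-K₄-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schrijver proved that in a graph without bad $K_4$, the maximum weight of a stable set equals the minimum cost of an integer cover by vertices, edges and odd circuits. We show that one additional edge allows arbitrary polyhedral behaviour. Every pointed rational cone is isomorphic, with its integer points, to the normal cone of a face of the stable set polytope of a graph in which one edge lies on all bad $K_4$'s. This graph has no totally odd $K_4$ and no two disjoint odd circuits.

For such graphs the min-max relation can fail even if all facets of the stable set polytopes of all subgraphs may be used in the cover. Deciding whether it then holds for given weights is NP-hard. The integer decomposition property can fail as well.

In a second family of graphs, of maximum degree 3 and without totally odd $K_4$, the weights 1 and 2 force the optimum fractional cover by these facets to have denominators exponential in the number of vertices. For weights 0 and 1, every graph has an integer optimum.

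## 1. Introduction

The *stable set polytope* $\mathrm{STAB}(G)$ of a graph $G=(V,E)$ is the convex hull of the incidence vectors of its stable sets. For $w\in\mathbb R^V$, write $\alpha_w$ for the maximum of $w(S)=\sum_{v\in S}w(v)$ over the stable sets $S$. For $w\in\mathbb Z_+^V$, write $\tilde\rho_w$ for the least cost of covering each vertex $v$ at least $w(v)$ times by vertices, edges and odd circuits. Here vertices and edges cost 1, and a circuit of length $2k+1$ costs $k$.

An *odd $K_4$* is a subdivision of $K_4$ in which the four triangles have odd length. It is *totally odd* if all six paths replacing the edges of $K_4$ are odd. It is *bad* unless two disjoint edges are left unsubdivided and the other four paths are even. Containment always means containment as a subgraph. Extending theorems of Gerards [8] and of Gerards and Shepherd [9], Schrijver [14] proved:

(1) if $G$ has no bad $K_4$, then $\alpha_w=\tilde\rho_w$ for each $w\in\mathbb Z_+^V$.

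For unit weights a weaker hypothesis suffices, by a theorem of Sewell and Trotter [16]:

(2) if $G$ has no totally odd $K_4$, then $\alpha_w=\tilde\rho_w$ for each $w\in\{0,1\}^V$.

The stable set polytope of a bad $K_4$ has a facet of a new kind (Barahona and Mahjoub [1]). So an extension of (1) to a larger class closed under subgraphs must admit more objects in the cover. We admit all facets of all subgraphs.

A *piece* of $G$ is a pair $(a,\beta)$, where $a\in\mathbb Z_+^V$ has greatest common divisor 1 and $a^{\mathsf T}x\le\beta$ defines a facet of $\mathrm{STAB}(F)$ for some subgraph $F$ containing the support of $a$. A *fractional facet cover* of $w$ consists of distinct pieces $(a_i,\beta_i)$ and multipliers $\lambda_i>0$ with $\sum\lambda_ia_i\ge w$. Its cost is $\sum\lambda_i\beta_i$. Let $\varphi_w$ be the least cost attainable with integer multipliers. Vertices, edges and odd circuits give pieces, so

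(3) $\alpha_w\le\varphi_w\le\tilde\rho_w$.

There is some reason to hope for $\alpha_w=\varphi_w$ in general. The fractional version holds by linear programming duality. For graphs without bad $K_4$, the equality is precisely (1), since by [9] they have no pieces other than vertices, edges and odd circuits. Moreover,

(4) $\alpha_w=\varphi_w$ for every graph and each $w\in\{0,1\}^V$.

To see this, delete edges from the graph induced by the support of $w$ as long as its stability number does not change. By a theorem of Chvátal [4], the all-one vector defines a facet for each remaining component.

We show that the equality fails just outside the range of (1), and within the range of (2). Let $H$ be a graph drawn without crossings in a disc, with distinct vertices $s,t,s',t'$ on the boundary in this cyclic order. Subdivide each edge of $H$ once, and add the edges $ss'$ and $tt'$. Let $\mathcal G$ be the class of graphs so obtained. Each $G\in\mathcal G$ has the following properties:

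(5)
- (i) $G-ss'$ has no odd $K_4$, and hence no bad $K_4$;
- (ii) $G$ has no totally odd $K_4$;
- (iii) $G$ has no two vertex-disjoint odd circuits.

Indeed, each odd circuit, and each odd path between two vertices of $H$, uses exactly one of $ss'$ and $tt'$. An odd $K_4$ remains nonbipartite after the deletion of any edge, so it contains both of them. A totally odd $K_4$ would need six such edges. Two disjoint odd circuits would give disjoint $s-s'$ and $t-t'$ paths in the disc.

The *normal cone* of a face of a polytope consists of the objective vectors that are maximized on the whole face. Call two rational cones *isomorphic* if some linear bijection between their linear hulls maps one cone onto the other and the integer points onto the integer points. Our main result (Theorem 1) is:

(6) each pointed rational cone is isomorphic to the normal cone of a face of $\mathrm{STAB}(G)$ for some $G\in\mathcal G$.

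Total dual integrality is a property of the integer points in the normal cones. So (6) says that whatever can go wrong with it for the facets of a full-dimensional rational polyhedron already goes wrong in $\mathcal G$. We derive that, in $\mathcal G$, facet coefficients can be prescribed arbitrarily, any denominator can be forced in an optimum fractional facet cover, and deciding whether $\alpha_w=\varphi_w$ is NP-hard. Yet $\alpha_w$ itself is found by solving four bipartite problems, one for each way of deleting an end of $ss'$ and an end of $tt'$.

In Section 4 we show that (4) does not extend to the weights 1 and 2, even if bounded denominators are allowed. The graphs used there are not required to lie in $\mathcal G$:

(7) for each $k\ge1$ there is a graph on $79k+3$ vertices, of maximum degree 3 and without totally odd $K_4$, and a $w\in\{1,2\}^V$, such that $\varphi_{qw}=\alpha_{qw}$ if and only if $2^k$ divides $q$.

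Facets composed from subdivisions of $K_4$ go back to Barahona and Mahjoub [1], and one of their facets is our building block. Lipták and Lovász [10, 11] studied the weighted graphs that define facets. It is known that facet coefficients can be large in general graphs (see also [3]).

The closest earlier work is that of Conforti, Fiorini, Huynh and Weltge [5], who gave a compact extended formulation for graphs satisfying (5)(iii). They remark that such graphs can have facets with high coefficients, which appear to admit no good combinatorial description. Statement (6) gives a precise reason for this. It is in the spirit of the universality theorem of De Loera and Onn [6] for three-way transportation polytopes.

Colouring shows the same pattern. Gerards and Seymour (see [14]) proved that if $G$ has no odd $K_4$, then $\mathrm{STAB}(G)$ has the *integer decomposition property*: each integer vector in $k\cdot\mathrm{STAB}(G)$ is a sum of $k$ incidence vectors of stable sets. Zang [19] and Thomassen [17] proved that graphs without totally odd $K_4$ are 3-colourable. The integer decomposition property is known to fail for some t-perfect graphs (Laurent and Seymour, see [15]; Benchetrit [2]). In Section 5 we show that it fails in $\mathcal G$, with $k=3$ and weights 1 and 2.

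Our results do not decide whether every t-perfect graph is strongly t-perfect.

## 2. Nets and their graphs

This section turns certain cones of flows into normal cones.

Let $D$ be a digraph without isolated vertices, with each arc coloured red or blue, and with some vertices *marked*. A *strand* is a weakly connected component of the digraph formed by the red arcs, or of the digraph formed by the blue arcs. We call $D$ a *net* if:

(8)
- (i) each strand has exactly one source and one sink, called its *terminals*, and these meet no arc of the other colour;
- (ii) each marked vertex has exactly one entering arc and one leaving arc of each colour;
- (iii) $D$ is acyclic, and remains acyclic when all blue arcs are reversed.

Let $C(D)$ be the cone of nonnegative functions $y$ on the arcs such that:

(9)
- (i) at each nonterminal vertex, flow conservation holds for each colour separately;
- (ii) the four arcs at any marked vertex have the same value.

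We associate two undirected graphs with $D$. To obtain $H=H(D)$, replace each marked vertex by a 4-circuit, called a *square*. Attach its four arcs to the four corners, with the red arcs at opposite corners, and forget all directions. A corner takes the colour of its arc. We call the vertices of $H$ *nodes*.

To obtain $G=G(D)$, subdivide each edge $e$ of $H$ by a *midpoint* $m_e$, and join the two terminals of each strand by a *special edge*.

Extend any $y\in C(D)$ to the edge set $EH$ of $H$ by giving the sides of each square the common value of its four arcs. Define $w^y$ on the vertices of $G$ as follows:

(10)
- (i) $w^y(m_e):=y_e$;
- (ii) in a square of value $c$, the red corners get weight $2c$ and the blue corners get weight $c$;
- (iii) a terminal gets the sum of $y$ over its incident arcs;
- (iv) any other node gets the sum of $y$ over the arcs leaving it.

The map $y\mapsto w^y$ is linear with integer coefficients, and $y$ can be read off at the midpoints. So it is an isomorphism of $C(D)$ onto its image.

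For example, if $D$ has one marked vertex and four arcs, then $G$ is a bad $K_4$ on 16 vertices and $C(D)$ is a ray.

**Lemma 1.** *For each net $D$, the set $\{w^y\mid y\in C(D)\}$ is the normal cone of a face of $\mathrm{STAB}(G(D))$. Moreover, $\alpha_{w^y}=y(EH)$ for each $y\in C(D)$.*

**Proof.** We first define some orientations of $H$. Reverse any collection of strands of $D$. In each square, give the labels 1, 2, 3, 4 to the corners where, respectively, the red arc now enters, the blue arc enters, the red arc leaves, and the blue arc leaves. Orient the sides as
$$1\to2,\qquad 2\to3,\qquad 3\to4,\qquad 1\to4.$$
Call a terminal *final* if it is now a sink. Let $\delta^{\rm out}(v)$ be the set of edges leaving a node $v$. Then (9) and (10) give, for each $y\in C(D)$:

(11) $w^y(v)=y(\delta^{\rm out}(v))$ for each node $v$ that is not final.

Here we use that corners 1 and 3 have two leaving edges each, while corners 2 and 4 have one each.

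Let $S$ be a stable set of $G$. It misses a terminal of each strand. So we can choose the orientation such that $S$ contains no final terminal. By (11),

(12) $\displaystyle w^y(S)=\sum_{e\in EH}y_e\,\bigl|S\cap\{\mathrm{tail}(e),m_e\}\bigr|\le y(EH).$

Four of the orientations are called *basic*: those that reverse nothing, all red strands, all blue strands, or all strands. They are acyclic, by (8)(iii) and since each square is oriented acyclically.

A set $X$ of nodes is *closed* in a basic orientation if it contains no final terminal and no edge enters $X$. In that case
$$S(X):=X\cup\{m_e\mid e\text{ has no end in }X\}$$
is stable in $G$. It meets each pair $\{\mathrm{tail}(e),m_e\}$, for if the tail of $e$ is outside $X$, then so is its head. Thus $S(X)$ attains equality in (12), and $\alpha_{w^y}=y(EH)$.

Let $\mathcal S$ be the collection of these sets $S(X)$, over all four basic orientations. Define

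(13) $K:=\{a\in\mathbb R^{V}\mid a(S)=\alpha_a\text{ for each }S\in\mathcal S\}$.

This is the normal cone of the smallest face containing the incidence vectors of the members of $\mathcal S$. We have shown that each $w^y$ belongs to $K$.

Conversely, let $a\in K$, and put $y_e:=a(m_e)$ for $e\in EH$. The set $S(\emptyset)$ of all midpoints has maximum $a$-weight, so $y\ge0$. We claim:

(14) $a(v)=y(\delta^{\rm out}(v))$ in each basic orientation in which the node $v$ is not final.

Let $X$ consist of $v$ and all nodes from which $v$ can be reached. By acyclicity, both $X$ and $X\setminus\{v\}$ are closed. Moreover, $S(X)$ arises from $S(X\setminus\{v\})$ by adding $v$ and removing the midpoints of the edges leaving $v$. The two sets have the same $a$-weight, which proves (14).

We now compare the equations (14) for different basic orientations.

At an unmarked nonterminal vertex of $D$, reversing one colour exchanges the entering and leaving arcs of that colour. So $y$ satisfies flow conservation there, for each colour.

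Consider a blue corner. With label 4, its only leaving edge is its arc. With label 2, its only leaving edge is a side, and each of its two sides occurs in this way. So both sides have the same value as the arc.

Consider a red corner. With label 1, its leaving edges are its two sides. With label 3, they are its arc and one side, and again each side occurs. So here too both sides have the same value as the arc.

Hence $y$ is constant on each square together with its four arcs. So $y$ is the extension of a member of $C(D)$. Each node is nonfinal in some basic orientation, and therefore (11) and (14) give $a=w^y$. ∎

A *generator* of a pointed rational cone is the shortest nonzero integer vector on one of its extreme rays. The polytope $\mathrm{STAB}(G)$ is full-dimensional, so the extreme rays of $K$ are normals of facets. Hence each generator $r$ of $C(D)$ gives a piece $(w^r,r(EH))$. The next lemma shows that subgraphs supply no further pieces of use in an optimum cover.

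**Lemma 2.** *Let $D$ be a net and let $y\in C(D)$ be integer. The fractional facet covers of $w^y$ of cost $\alpha_{w^y}$ are exactly those obtained by writing $y=\sum\lambda_rr$ as a positive combination of generators $r$ of $C(D)$, and taking $(w^r,r(EH))$ with multiplier $\lambda_r$. In particular, $\varphi_{w^y}=\alpha_{w^y}$ if and only if $y$ is a nonnegative integer combination of generators.*

**Proof.** By Lemma 1, each such combination gives a cover of cost $\alpha_{w^y}$.

Conversely, let pieces $(a_i,\beta_i)$ with multipliers $\lambda_i>0$ form a cover of that cost. Each piece is a valid inequality for $\mathrm{STAB}(G)$. So for each $S\in\mathcal S$,

(15) $\alpha_{w^y}=w^y(S)\le\sum\lambda_ia_i(S)\le\sum\lambda_i\beta_i=\alpha_{w^y}$.

Hence $a_i\in K$ and $\beta_i=\alpha_{a_i}$ for each $i$. Every vertex of $G$ lies in a member of $\mathcal S$, so (15) also gives $\sum\lambda_ia_i=w^y$.

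Let $(a,\beta)$ be one of these pieces, defining a facet for the subgraph $F$. By Lemma 1, $a=w^r$ and $\beta=r(EH)$ for some integer $r\in C(D)$. It remains to show that $r$ is a generator. First:

(16) each edge of $G$ with both ends in the support of $a$ belongs to $F$.

It suffices to find, for each such edge $f$, a stable set of $G-f$ of $a$-weight greater than $\beta$.

Suppose $f=vm_e$. Choose a basic orientation in which $e$ leaves $v$, and take $X$ as in the proof of (14). Then $S(X)\cup\{m_e\}$ is stable in $G-f$ and has weight $\beta+a(m_e)$.

Suppose $f$ is special. Take any basic orientation, let $X$ be the set of all nonfinal nodes, and let $v$ be the final end of $f$. Then $S(X)=X$. The set $X\cup\{v\}$ is stable in $G-f$ and has weight $\beta+a(v)$. This proves (16).

Now let $r=r'+r''$ with $r',r''\in C(D)$. Then $a^{\mathsf T}x\le\beta$ is the sum of the inequalities
$$(w^{r'})^{\mathsf T}x\le r'(EH)\qquad\text{and}\qquad (w^{r''})^{\mathsf T}x\le r''(EH).$$
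These are valid for $\mathrm{STAB}(G)$, and their supports lie in the support of $a$. By (16) they are valid for $\mathrm{STAB}(F)$. Since their sum defines a facet, $r'$ and $r''$ are multiples of $r$. So $r$ lies on an extreme ray. As $w^r$ has greatest common divisor 1, $r$ is a generator. ∎

## 3. Universality of the normal cones

We come to the main result.

**Theorem 1.** *Each pointed rational cone $C$ is isomorphic to $C(D)$ for some net $D$ with $G(D)\in\mathcal G$, and hence to the normal cone of a face of $\mathrm{STAB}(G(D))$.*

*If $C=\{u\in\mathbb R_+^n\mid Mu=0\}$ for an integer matrix $M$, then $D$ can be constructed in time polynomial in the unary size of $M$, and each coordinate of $u$ occurs as a coordinate of the corresponding normal vector.*

**Proof.** We first reduce to cones of the second form. After choosing a lattice basis, we may assume that $C$ is full-dimensional in $\mathbb R^d$. Let the rows of a matrix $T$ form an integer Hilbert basis of the dual cone, so that $C=\{x\mid Tx\ge0\}$. Since $C$ is pointed, its dual is full-dimensional, and the rows of $T$ generate the group $\mathbb Z^d$. So $x\mapsto Tx$ is injective, and $Tx$ is integer if and only if $x$ is. It now suffices to choose an integer matrix $M$ whose kernel is the column space of $T$.

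Write $M=M'-M''$, where $M'$ and $M''$ have positive integer entries, and put
$$A:=\begin{pmatrix}M'\\ I\end{pmatrix},\qquad B:=\begin{pmatrix}M''\\ I\end{pmatrix}.$$
Then $u\mapsto(u,u)$ is an isomorphism of $C$ onto

(17) $\{(u,v)\in\mathbb R_+^{2n}\mid Au=Bv\}$.

Draw $2n$ horizontal red lines across a rectangle, directed from left to right. Of these, $n$ lie below the middle and represent $u_1,\dots,u_n$. The other $n$ lie above the middle and represent $v_1,\dots,v_n$.

Divide the rectangle into vertical strips, one for each row $i$ of $A$. In strip $i$, place a vertex $o_i$ at middle height. Within this strip, draw $\sum_jA_{ij}$ blue curves from the bottom side to $o_i$, and $\sum_jB_{ij}$ blue curves from $o_i$ to the top side. The curves run strictly upwards and are disjoint except at $o_i$.

Outside the rectangle, bring the left ends of the red lines together in a vertex $s$ and their right ends in a vertex $s'$. Similarly, bring the ends on the bottom side together in $t$ and those on the top side in $t'$.

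Make each crossing of a line and a curve a vertex. Mark exactly one crossing on each curve. Do this so that, in strip $i$, exactly $A_{ij}$ curves are marked on the line of $u_j$, and exactly $B_{ij}$ curves on the line of $v_j$. This defines $D$.

The digraph $D$ has one red strand, with terminals $s,s'$. Since $A$ and $B$ have no zero row, it has one blue strand, with terminals $t,t'$. So (8)(i) holds, and (8)(ii) is clear. No terminal lies on a directed circuit. Among the other vertices, red arcs preserve height and go to the right, while blue arcs increase height, or all decrease it after reversal. This gives (8)(iii).

The colours alternate around each marked vertex, so the squares can be inserted without crossings. Hence $G(D)\in\mathcal G$.

By (9)(i), a member of $C(D)$ is constant along each line and along each curve. By (9)(ii), each curve has the value of the line on which it is marked. The only remaining conditions are the conservation laws at the vertices $o_i$, and these are the rows of $Au=Bv$. So $C(D)$ is isomorphic to (17). Lemma 1 and (10)(i) complete the proof. ∎

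**Corollary 1a.** *For any positive integers $c_1,\dots,c_m$, there is a $G\in\mathcal G$ such that $\mathrm{STAB}(G)$ has a facet-defining inequality with integer coefficients, among which are $1,c_1,\dots,c_m$.*

**Proof.** Apply Theorem 1 to the ray given by $u_0\ge0$ and $u_j=c_ju_0$ for $j=1,\dots,m$. A face whose normal cone is a ray is a facet. ∎

**Corollary 1b.** *For each integer $d\ge2$ there are $G\in\mathcal G$ and $w\in\mathbb Z_+^V$ such that, for positive integers $q$, one has $\varphi_{qw}=\alpha_{qw}$ if and only if $d$ divides $q$.*

**Proof.** The cone $\{(u_0,u_1,u_2)\ge0\mid u_1+u_2=du_0\}$ has the two generators $(1,d,0)$ and $(1,0,d)$. The point $(1,1,d-1)$ is their combination with multipliers $1/d$ and $(d-1)/d$. Let $w$ be the normal vector corresponding to this point, and apply Lemma 2. ∎

One can always restore total dual integrality by adding inequalities that do not define facets. A full-dimensional rational polytope has a unique minimal totally dual integral description with integer left-hand sides. These left-hand sides are the members of the minimal Hilbert bases of the normal cones of the vertices (see [13], Section 22.3). For graphs without bad $K_4$, (1) shows that only nonnegativity, vertex, edge and odd circuit inequalities occur in it. For $\mathcal G$, its members have no good characterization unless NP = coNP.

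**Corollary 1c.** *Given $G\in\mathcal G$ and $w\in\mathbb Z_+^V$ in unary, it is NP-hard to decide whether $\alpha_w=\varphi_w$. It is coNP-hard to decide whether $w^{\mathsf T}x\le\alpha_w$ belongs to the minimal totally dual integral description of $\mathrm{STAB}(G)$ with integer left-hand sides.*

**Proof.** For general cones, recognizing Hilbert basis elements is known to be hard (see [7]). We give a reduction that serves both statements.

Given a collection $\mathcal Q$ of 4-element subsets of $\{1,\dots,m\}$, it is NP-complete to decide whether some set meets each member of $\mathcal Q$ in exactly two elements. This is a case of Schaefer's dichotomy theorem [12]. We may assume that the element $m$ lies in no member of $\mathcal Q$.

Let $C$ be the cone of nonnegative $(u,u',z)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ satisfying

(18) $u_j+u'_j=z$ for $j=1,\dots,m$, and $u(Q)=u'(Q)$ for $Q\in\mathcal Q$.

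Let $p:=(\mathbf 1,\mathbf 1,2)$. Take $G$ from Theorem 1, and let $w$ be the normal vector corresponding to $p$. Both have polynomial unary size.

Every nonzero integer point of $C$ has $z\ge1$. Those with $z=1$ correspond to the solutions of the instance. They are generators, since their $u$-parts are vertices of the unit cube.

If the instance has a solution, then its complement is a solution too, and $p$ is the sum of the two corresponding generators. By Lemma 2, $\alpha_w=\varphi_w$.

If the instance has no solution, then $p$ is not a sum of two nonzero integer points of $C$. Nor is $p$ a generator, since $(u_m,u'_m)$ can be changed to $(2,0)$ or to $(0,2)$. By Lemma 2, $\alpha_w<\varphi_w$. This proves the first statement.

The inequality $w^{\mathsf T}x\le\alpha_w$ is absent from the minimal description if and only if $w=a+a'$ for nonzero integer vectors $a,a'$ with $\alpha_w=\alpha_a+\alpha_{a'}$. Given $w=a+a'$, the last equation holds if and only if $a$ and $a'$ both belong to the cone (13). So the inequality is absent if and only if the instance has a solution. ∎

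## 4. Weights 1 and 2

In Corollary 1b the weights grow with $d$. If we allow many strands, the weights can be kept at 1 and 2 while totally odd $K_4$'s are still avoided. Thus we remain in the class where (2) holds.

**Theorem 2.** *For each $k\ge1$ there is a graph $G$ on $79k+3$ vertices, of maximum degree 3 and without totally odd $K_4$, and a $w\in\{1,2\}^V$, such that $w$ has exactly one fractional facet cover of cost $\alpha_w$. Its multipliers are*
$$2^{-1},\ 2^{-2},\ \dots,\ 2^{-k},\ 2^{-k}.$$
*For positive integers $q$, one has $\varphi_{qw}=\alpha_{qw}$ if and only if $2^k$ divides $q$.*

**Proof.** For $i=1,\dots,k$, take marked vertices $a_i,a'_i,b_i,b'_i,c_i,c'_i$ and unmarked vertices $o_i,o'_i$. Form the following strands. Each has its own source and sink, written $\circ$ and $\bullet$.

(19)
- (i) For $i=0,\dots,k$, the red strand $R_i$ is the path $\circ\to c_i\to a_{i+1}\to b_{i+1}\to\bullet$, where the nonexistent vertices $c_0,a_{k+1},b_{k+1}$ are skipped.
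- (ii) For $i=1,\dots,k$, the red strand $R'_i$ is the union of the paths $\circ\to a'_i\to b'_i\to\bullet$ and $\circ\to c'_i\to\bullet$.
- (iii) For $i=1,\dots,k$, the blue strand $B_i$ is the path $\circ\to a_i\to a'_i\to\bullet$.
- (iv) For $i=1,\dots,k$, the blue strand $B'_i$ is the union of the paths $\circ\to b_i\to o_i$ and $\circ\to b'_i\to o_i$, the arc $o_i\to o'_i$, and the paths $o'_i\to c_i\to\bullet$ and $o'_i\to c'_i\to\bullet$.

Conditions (8)(i) and (ii) are immediate. Order the blue strands as $B_1,B'_1,B_2,B'_2,\dots$. Each is acyclic, and each red arc between nonterminal vertices goes from a blue strand to a later one. So (8)(iii) holds, and (19) defines a net $D$.

Put $G:=G(D)$. The graph $H(D)$ has $34k+2$ nodes and $45k+1$ edges, so $G$ has $79k+3$ vertices. Each terminal meets at most two arcs, and $o_i,o'_i$ meet three each. So $G$ has maximum degree 3. Next:

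(20) $G$ has no totally odd $K_4$.

For $0<i<k$, the special edge of $R_i$ forms an edge cut together with one of the two edges of the subdivided arc $c_i\to a_{i+1}$. These $k-1$ cuts of size two divide $G$ into $k$ consecutive parts. Part $i$ contains the three special edges of $R'_i,B_i,B'_i$. The first part also contains that of $R_0$, and the last part that of $R_k$. So for each part, the number of special edges inside it plus the number of cuts bounding it is five.

Suppose that $G$ contains a totally odd $K_4$. Its four branch vertices are nodes. They lie in one part, since $K_4$ is 3-edge-connected. Each of its six paths is odd and joins two nodes, so it uses a special edge. Hence each path either uses a special edge inside the part, or leaves the part and uses both edges of a bounding cut. At most five edge-disjoint paths can do so. This proves (20).

We now compute $C(D)$. Let $x_i$ be the value on the path $R_i$. The strand $B_i$ forces the value $x_{i-1}$ at both $a_i$ and $a'_i$, and hence at both $b_i$ and $b'_i$. So the arc $o_i\to o'_i$ has value $2x_{i-1}$. The value at $c_i$ is $x_i$, and that at $c'_i$ is $2x_{i-1}-x_i$. This determines all arcs, and the only further condition is nonnegativity. So $C(D)$ is isomorphic to

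(21) $\{(x_0,\dots,x_k)\mid x_k\ge0,\ \ x_i\le2x_{i-1}\text{ for }i=1,\dots,k\}$.

Let $y$ correspond to $x=\mathbf 1$, and put $w:=w^y$. The arcs $o_i\to o'_i$ have value 2 and all other arcs have value 1. By (10), $w\in\{1,2\}^V$.

The cone (21) is simplicial, with generators
$$r_j=(1,2,4,\dots,2^j,0,\dots,0)\qquad(j=0,\dots,k).$$
The equation $\mathbf 1=\sum_j\lambda_jr_j$ says that $\sum_{j\ge i}\lambda_j=2^{-i}$ for each $i$. Its unique solution is $\lambda_j=2^{-j-1}$ for $j<k$ and $\lambda_k=2^{-k}$. The theorem follows from Lemma 2, applied to $y$ and to $qy$. ∎

## 5. Integer decomposition

The last example shows that the theorem of Gerards and Seymour does not survive the addition of one edge either. It rests on the winding obstruction that makes nonbipartite quadrangulations of the projective plane 4-chromatic (Youngs [18]).

**Theorem 3.** *There are a graph $G\in\mathcal G$ on 31 vertices and a $w\in\{1,2\}^V$ such that $w\in3\cdot\mathrm{STAB}(G)$, but $w$ is not a sum of three incidence vectors of stable sets.*

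**Proof.** Let $H$ consist of an outer circuit $u_1\dots u_6$, an inner circuit $v_1\dots v_6$, the six edges $u_iv_i$, and the edge $v_1v_4$. Let $G\in\mathcal G$ arise by subdividing these 19 edges and adding the special edges $u_1u_4$ and $u_3u_6$.

Call $u_2,u_4,u_6,v_1,v_3,v_5$ *heavy*, and the other six nodes *light*. Each edge of $H$, and each special edge, has one light end and one heavy end. Let $w$ be 2 on the heavy nodes and 1 on all other vertices of $G$.

Take the six colours in $\mathbb Z_3\times\mathbb Z_2$, and define pairs of colours by

(22) $P(u_i):=\{i\}\times\mathbb Z_2$ and $P(v_i):=(\mathbb Z_3\setminus\{i\})\times\{i\}$.

Nodes adjacent in $H$ have disjoint pairs, and the ends of a special edge have equal pairs. Give each light node its pair, each heavy node the complement of its pair, and each midpoint the pair of its heavy neighbour. Then each colour class is stable in $G$, and each vertex $v$ receives $2w(v)$ colours. So $w\in3\cdot\mathrm{STAB}(G)$.

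Suppose that $w$ is the sum of the incidence vectors of three stable sets, indexed by $\mathbb Z_3$. For a light node $v$, let $c(v)$ be the index of the set containing $v$. For a heavy node $v$, let $c(v)$ be the index of the set missing $v$.

Each neighbour of a heavy node $v$ in $G$ lies in the set with index $c(v)$. Hence $c$ is a proper colouring of $H$, and $c(u_1)=c(u_4)$ and $c(u_3)=c(u_6)$. These two colours differ, since $u_3u_4\in EH$. So $u_2$ and $u_5$ have the third colour, and we may assume $c(u_i)=i\pmod 3$ for all $i$.

Then $c(v_i)=i\pm1$ for each $i$. If $c(v_i)=i-1$, then $c(v_{i+1})\ne i+2$, and so $c(v_{i+1})=i$. Going round the inner circuit, we find that $c(v_i)-i$ is constant. This gives $c(v_1)=c(v_4)$, contradicting $v_1v_4\in EH$. ∎
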